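# On a Short Convergence Proof for the Alternating Direction Method of Multipliers with Three Blocks under Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating direction method of multipliers (ADMM) for minimizing a sum of three closed proper convex functions under a linear constraint, assuming that a KKT point exists. Chen, Shen, and You (2013) proved convergence for a restricted penalty parameter $\beta$ when the last two functions are strongly convex and the first block has either a strongly convex function or a matrix of full column rank. We give a short, self-contained proof of their theorem, including the endpoints of their range. Its main estimate consists of three expansions of a square and the observation that the third subproblem does not increase its own objective. The proof works whenever $\beta\|A_3\|_2^2<2\mu_3$, where $A_3$ and $\mu_3$ are the matrix and the strong convexity modulus of the third block. In this range, strong convexity of the second function can also be replaced by full column rank of its matrix.

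## 1. Introduction

The alternating direction method of multipliers (ADMM) [1, 2] was designed for convex programs with two blocks of variables linked by a linear equation. In that setting it is the Douglas–Rachford method applied to the dual problem, and its convergence is well understood [3, 4]. This paper concerns the problem with three blocks,

$$
\begin{aligned}
\min\quad & f_1(x_1)+f_2(x_2)+f_3(x_3)\\
\text{s.t.}\quad & A_1x_1+A_2x_2+A_3x_3=b,
\end{aligned}\tag{1}
$$

where $A_i\in\mathbb R^{p\times n_i}$, $b\in\mathbb R^p$, and each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper, and convex with modulus $\mu_i\ge0$. The last condition means that $f_i-\frac{\mu_i}{2}\|\cdot\|^2$ is convex. Given $\beta>0$, put

$$
L_\beta(x_1,x_2,x_3;\lambda)=\sum_{i=1}^3f_i(x_i)-\Big\langle\lambda,\sum_{i=1}^3A_ix_i-b\Big\rangle+\frac\beta2\Big\|\sum_{i=1}^3A_ix_i-b\Big\|^2 .
$$

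Starting from any $(x_2^0,x_3^0,\lambda^0)$, the ADMM with three blocks computes

$$
\begin{aligned}
x_1^{k+1}&=\arg\min_{x_1}L_\beta(x_1,x_2^k,x_3^k;\lambda^k),\\
x_2^{k+1}&=\arg\min_{x_2}L_\beta(x_1^{k+1},x_2,x_3^k;\lambda^k),\\
x_3^{k+1}&=\arg\min_{x_3}L_\beta(x_1^{k+1},x_2^{k+1},x_3;\lambda^k),\\
\lambda^{k+1}&=\lambda^k-\beta\,(A_1x_1^{k+1}+A_2x_2^{k+1}+A_3x_3^{k+1}-b).
\end{aligned}\tag{2}
$$

Convexity alone does not make (2) converge [5]. Han and Yuan [6] obtained convergence for small $\beta$ when all three functions are strongly convex. Chen, Shen, and You [7, Theorem 3] then showed that, if (1) has a KKT point, the iterates converge to one under either of the following conditions:

(i) $\mu_1>0$ and $0<\beta\le\min\{\mu_2/\|A_2\|_2^2,\ \mu_3/\|A_3\|_2^2\}$;

(ii) $A_1$ has full column rank, $0<\beta<\mu_2/\|A_2\|_2^2$, and $\beta\le\mu_3/\|A_3\|_2^2$.

The division signs in (ii) are missing from the printed statement, but they appear in Case 2 of its proof. That proof starts from a lemma of [6], applies two Young-type inequalities, changes the weighted norm, and then treats (i) and (ii) separately.

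The simplest later argument known to us is due to Lin, Ma, and Zhang [8, Lemmas 2.2 and 2.4]. For three blocks, it uses a sum of three squared distances, whose decrease is obtained from a four-point identity and a bound on a squared sum. It requires $\beta$ to lie strictly below both quotients, so it omits the endpoints in (i) and (ii). Cai, Han, and Yuan [9], Li, Sun, and Toh [10], and Tao and Yuan [11] need only one strongly convex function, together with rank conditions and a bound on $\beta$, but their analyses are considerably longer. Davis and Yin [12] proved convergence for a different scheme, in which the quadratic penalty is deleted from the strongly convex subproblem.

We prove the theorem of [7] with a potential made of one square and the Bregman distance of $f_3$. The Bregman term lets us use the third subproblem simply by comparing its objective at the old and the new point, and no cross term is then left to estimate. The only restriction on the penalty is

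$$
\beta\|A_3\|_2^2<2\mu_3. \tag{3}
$$

Both (i) and (ii) lie strictly inside this range, so one argument covers both conditions and their endpoints. We have not found the range (3) in earlier work on (2) under our hypotheses.

Several ingredients are borrowed. The square in our potential is the usual Douglas–Rachford distance [3, 4], shifted by the third block. Its treatment, including the constant 2 in (3), parallels that of the forward step in [12]; see [13] for a comparison of the dual forms of the two schemes. Descent of the augmented Lagrangian under block updates is used in [14], and Bregman terms occur in potentials for Douglas–Rachford methods in [15]. The final cluster point argument is the standard one, found also in [7, 8]. Our contribution is the potential that combines these ingredients for the unmodified scheme (2).

Section 2 records the optimality conditions. Section 3 proves the descent estimate and the theorem of [7]. Section 4 replaces the strong convexity of $f_2$ by a rank condition, and Section 5 concludes.

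*Notation.* The Euclidean norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. We write $v=(x_1,x_2,x_3,\lambda)$, with the same superscript on $v$ as on its components.

## 2. Preliminaries

We assume throughout that (1) has a KKT point $v^*$, that is,

$$
A_i^T\lambda^*\in\partial f_i(x_i^*)\quad(i=1,2,3),\qquad \sum_{i=1}^3A_ix_i^*=b. \tag{4}
$$

Besides the first-order condition for a minimizer, we use two textbook facts [16, 17]: the graph of $\partial f_i$ is closed, and

$$
\langle g-g',x-x'\rangle\ge\mu_i\|x-x'\|^2\quad\text{for } g\in\partial f_i(x),\ g'\in\partial f_i(x'). \tag{5}
$$

Under the hypotheses of either theorem below, every subproblem in (2) is strongly convex, so the iterates exist and are unique.

Fix a KKT point $v^*$ and define the errors

$$
e_i^k=x_i^k-x_i^*,\qquad w_i^k=\beta A_ie_i^k,\qquad \ell^k=\lambda^k-\lambda^*.
$$

If the multiplier were updated immediately after the first, second, or third subproblem, its error would be, respectively,

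$$
\begin{aligned}
q_1^{k+1}&=\ell^k-w_1^{k+1}-w_2^{k}-w_3^{k},\\
q_2^{k+1}&=\ell^k-w_1^{k+1}-w_2^{k+1}-w_3^{k},\\
q_3^{k+1}&=\ell^k-w_1^{k+1}-w_2^{k+1}-w_3^{k+1}=\ell^{k+1}.
\end{aligned}\tag{6}
$$

Finally, let

$$
D(x)=\beta\big(f_3(x)-f_3(x_3^*)-\langle A_3^T\lambda^*,x-x_3^*\rangle\big).
$$

**Lemma 1.** *Let $\{v^k\}$ be generated by (2). For $k\ge1$ and $i=1,2,3$,*

$$
A_i^T(\lambda^*+q_i^k)\in\partial f_i(x_i^k), \tag{7}
$$

$$
\langle w_i^k,q_i^k\rangle\ge\beta\mu_i\|e_i^k\|^2, \tag{8}
$$

$$
0\le D(x_3^k)\le\langle w_3^k,\ell^k\rangle. \tag{9}
$$

*Proof.* Inclusion (7) is the first-order condition of the $i$th subproblem. Applying (5) to (7) and (4) gives (8). The two bounds in (9) are the subgradient inequalities for $A_3^T\lambda^*\in\partial f_3(x_3^*)$ and $A_3^T\lambda^k\in\partial f_3(x_3^k)$. □

## 3. The ADMM with Three Blocks

Our potential is

$$
\Phi_k=\|t^k\|^2+2D(x_3^k),\qquad\text{where}\quad t^k=\ell^k-w_1^{k+1}-w_3^k. \tag{10}
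$$

By (9), it is finite and nonnegative for $k\ge1$. We first estimate its decrease.

**Lemma 2.** *Let $v^*$ be any KKT point of (1), and let $\{v^k\}$ be generated by (2). For $k\ge2$,*

$$
\begin{aligned}
\Phi_{k-1}-\Phi_k\ \ge\ &\|w_1^{k+1}+w_2^k\|^2+2\beta\mu_1\|e_1^{k+1}\|^2+2\beta\mu_2\|e_2^k\|^2\\
&+\beta\big(2\mu_3-\beta\|A_3\|_2^2\big)\|e_3^k\|^2 .
\end{aligned}\tag{11}
$$

*Proof.* Write $w_1,q_1$ for $w_1^{k+1},q_1^{k+1}$, and write $w_i,q_i$ for $w_i^k,q_i^k$ when $i=2,3$. Up to a constant independent of $x$, the function $2\beta L_\beta(x_1^k,x_2^k,x;\lambda^{k-1})$ equals

$$
\|\ell^{k-1}-w_1^k-w_2^k-\beta A_3(x-x_3^*)\|^2+2D(x).
$$

Its value at $x_3^{k-1}$ is at least its value at the minimizer $x_3^k$, that is,

$$
\|q_2\|^2+2D(x_3^{k-1})\ \ge\ \|q_3\|^2+2D(x_3^k). \tag{12}
$$

By (6) and (10), we have $t^{k-1}=q_2+w_2$, $\ q_3-w_3=t^k+w_1$, and $t^k=q_1+w_2$. Expanding squares therefore gives

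$$
\begin{aligned}
\|t^{k-1}\|^2&=\|q_2\|^2+\|w_2\|^2+2\langle w_2,q_2\rangle,\\
\|q_3\|^2&=\|q_3-w_3\|^2-\|w_3\|^2+2\langle w_3,q_3\rangle,\\
\|q_3-w_3\|^2+\|w_2\|^2&=\|t^k\|^2+\|w_1+w_2\|^2+2\langle w_1,q_1\rangle .
\end{aligned}\tag{13}
$$

Add these three lines to (12) and cancel the terms common to both sides:

$$
\Phi_{k-1}\ \ge\ \Phi_k+\|w_1+w_2\|^2-\|w_3\|^2+2\sum_{i=1}^3\langle w_i,q_i\rangle .
$$

Now (11) follows from (8) and $\|w_3\|\le\beta\|A_3\|_2\|e_3^k\|$. □

The convergence theorem follows directly from this estimate.

**Theorem 3.** *Suppose that (1) has a KKT point, that $\mu_2>0$, and that $\mu_1>0$ or $A_1$ has full column rank. If $\beta>0$ satisfies (3), then the sequence $\{v^k\}$ generated by (2) converges to a KKT point of (1).*

*Proof.* By (3), all four terms on the right of (11) are nonnegative. Hence $\Phi_k$ is nonincreasing, and since $\Phi_k\ge0$, these terms tend to zero. The last two give $e_2^k\to0$ and $e_3^k\to0$. The first two then give $A_1e_1^k\to0$ and $\mu_1\|e_1^k\|^2\to0$, so $e_1^k\to0$ by hypothesis. Thus $x_i^k\to x_i^*$ and $w_i^k\to0$ for every $i$.

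Since $\|t^k\|^2\le\Phi_1$ for $k\ge1$, (10) shows that $\{\lambda^k\}$ is bounded. Choose a subsequence $\lambda^{k_j}\to\bar\lambda$. By (6), $\lambda^*+q_i^{k_j+1}\to\bar\lambda$, and passing to the limit in (7) yields $A_i^T\bar\lambda\in\partial f_i(x_i^*)$. So $(x_1^*,x_2^*,x_3^*,\bar\lambda)$ is a KKT point.

Take this point as $v^*$, which leaves every $w_i^k$ unchanged. Now $\ell^{k_j}\to0$, so $\Phi_{k_j}\to0$ by (9) and (10). By Lemma 2, $\Phi_k$ is again nonincreasing, so $\Phi_k\to0$. Therefore $\lambda^k-\bar\lambda=t^k+w_1^{k+1}+w_3^k\to0$. □

*Remark 4.* Each of the conditions (i) and (ii) gives $\mu_2>0$ and $\beta\|A_3\|_2^2\le\mu_3<2\mu_3$, and each supplies one of the two alternatives for the first block. Theorem 3 therefore contains [7, Theorem 3] in full. The upper limit on $\beta$ is at least doubled, and it no longer involves $\mu_2$ or $A_2$.

## 4. The ADMM with One Strongly Convex Block

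Lemma 2 did not require $\mu_2>0$. In this section, which is not needed for the theorem of [7], we use it in the setting where only $f_3$ must be strongly convex, as in [9, 11].

**Theorem 5.** *Suppose that (1) has a KKT point and that, for each $i\in\{1,2\}$, $\mu_i>0$ or $A_i$ has full column rank. If $\beta>0$ satisfies (3), then the sequence $\{v^k\}$ generated by (2) converges to a KKT point of (1).*

*Proof.* Let $v^*$ be any KKT point. As before, Lemma 2 shows that $\Phi_k$ is nonincreasing and that

$$
e_3^k\to0,\qquad w_1^{k+1}+w_2^k\to0,\qquad \mu_i\|e_i^k\|^2\to0\quad(i=1,2). \tag{14}
$$

The first line of (13), together with (8), gives $\|w_2^k\|\le\sqrt{\Phi_{k-1}}$. By (14) and (10), it follows that

$$
\|w_1^{k+1}\|\le\sqrt{\Phi_{k-1}}+o(1),\qquad \|\ell^k\|\le2\sqrt{\Phi_{k-1}}+o(1).
$$

For $i=1,2$, either $\mu_i>0$ and $e_i^k\to0$, or $A_i$ has full column rank and $\|e_i^k\|$ is at most a fixed multiple of $\|w_i^k\|$. Hence there is a constant $C$ such that $\hat v^k=(x_1^{k+1},x_2^k,x_3^k,\lambda^k)$ satisfies

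$$
\|\hat v^k-v^*\|\le C\sqrt{\Phi_{k-1}}+o(1). \tag{15}
$$

In particular, $\{\hat v^k\}$ is bounded, and some subsequence $\hat v^{k_j}$ converges to a point $\bar v$. By (6) and (14),

$$
\begin{gathered}
\ell^k-q_1^{k+1}=\beta\,(A_1x_1^{k+1}+A_2x_2^k+A_3x_3^k-b)\to0,\\
\ell^k-q_2^k=w_3^{k-1}-w_3^k\to0,\qquad \ell^k-q_3^k=0 .
\end{gathered}
$$

Thus $\bar v$ satisfies the linear constraint, and passing to the limit in (7) shows that it is a KKT point.

Now take $v^*=\bar v$. Then $\Phi_{k_j}\to0$ by (9) and (10), so $\Phi_k\to0$ by monotonicity. Estimate (15) gives $\hat v^k\to\bar v$, and hence $v^k\to\bar v$. □

## 5. Concluding Remarks

The convergence theorem of Chen, Shen, and You follows from the comparison (12) and the three expansions (13). The same estimate gives convergence to a KKT point for $\beta\|A_3\|_2^2<2\mu_3$, provided that such a point exists and each of the first two blocks has a strongly convex function or a matrix of full column rank. Some restriction on $\beta$ is necessary even when all three functions are strongly convex [5], but we do not claim that the constant 2 is optimal. The relaxed ADMM of [7, Section 4] is a different algorithm and has not been considered here.

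## References

[1] D. Gabay and B. Mercier, "A dual algorithm for the solution of nonlinear variational problems via finite element approximation," *Computers & Mathematics with Applications*, vol. 2, pp. 17–40, 1976.

[2] R. Glowinski and A. Marrocco, "Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires," *RAIRO Analyse Numérique*, vol. 9, no. R-2, pp. 41–76, 1975.

[3] D. Gabay, "Applications of the method of multipliers to variational inequalities," *Studies in Mathematics and Its Applications*, vol. 15, pp. 299–331, 1983.

[4] J. Eckstein and D. Bertsekas, "On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Mathematical Programming*, vol. 55, pp. 293–318, 1992.

[5] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Mathematical Programming*, vol. 155, pp. 57–79, 2016.

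[6] D. Han and X. Yuan, "A note on the alternating direction method of multipliers," *Journal of Optimization Theory and Applications*, vol. 155, no. 1, pp. 227–238, 2012.

[7] C. Chen, Y. Shen, and Y. You, "On the convergence analysis of the alternating direction method of multipliers with three blocks," *Abstract and Applied Analysis*, vol. 2013, Article ID 183961, 2013.

[8] T. Lin, S. Ma, and S. Zhang, "On the global linear convergence of the ADMM with multi-block variables," *SIAM Journal on Optimization*, vol. 25, no. 3, pp. 1478–1497, 2015. Lemma numbers refer to arXiv:1408.4266.

[9] X. Cai, D. Han, and X. Yuan, "On the convergence of the direct extension of ADMM for three-block separable convex minimization models with one strongly convex function," *Computational Optimization and Applications*, vol. 66, no. 1, pp. 39–73, 2017.

[10] M. Li, D. Sun, and K.-C. Toh, "A convergent 3-block semi-proximal ADMM for convex minimization problems with one strongly convex block," *Asia-Pacific Journal of Operational Research*, vol. 32, Article ID 1550024, 2015.

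[11] M. Tao and X. Yuan, "Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization," arXiv:1609.07221, 2016.

[12] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued and Variational Analysis*, vol. 25, pp. 829–858, 2017.

[13] A. Anshika, J. Li, D. Ghosh, and X. Zhang, "A three-operator splitting scheme derived from three-block ADMM," arXiv:2411.00166, 2024.

[14] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers," arXiv:1208.3922, 2012.

[15] M. Nilsson, A. Åkerman, and P. Giselsson, "Extending Douglas-Rachford splitting for convex optimization," arXiv:2511.19637, 2025.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, USA, 1970.

[17] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, no. 5, pp. 877–898, 1976.
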